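\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\fd}{\mathfrak d}
\newcommand{\bfd}{\mathbf d}
\newcommand{\bfk}{\mathbf k}
\newcommand{\bfl}{\mathbf l}
\newcommand{\bfL}{\mathbf L}
\newcommand{\bfN}{\mathbf N}
\newcommand{\bfR}{\mathbf R}
\newcommand{\scrN}{\mathscr N}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{setting}[theorem]{Setting}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
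\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short overall error analysis for the training of\\
deep neural networks with random initialisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Jentzen and Welti bounded all moments of the overall error of a deep neural
network which is selected, by its empirical quadratic risk, from the iterates
of a randomly initialised optimisation method. We give a short and
self-contained proof of their theorem. The approximation error is handled by
one explicit formula, which is a network with three hidden layers. The
generalisation error and the optimisation error are both derived from one lower
bound for the probability that a uniformly drawn network is close to a given
one. The argument needs no calculus of networks, no covering numbers of the
parameter set, no Kahane--Khintchine inequality, and no estimates for special
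functions. It also gives slightly more than the original theorem: the depth
does not have to grow, and the generalisation term is smaller by a factor of
three.
\end{abstract}

\begin{center}
\emph{Keywords:} deep neural networks, overall error, strong convergence,\\
random initialisation, small ball estimate, level sets
\end{center}

\tableofcontents

\section{Introduction}

An error estimate for a trained deep neural network (DNN) has to account for
the architecture, the data, and the training method at the same time. Proofs of
such estimates draw on several fields and tend to be long, which makes it hard
to see which properties of DNNs they really use. The purpose of this article is
to give a short proof, from first principles, of one such estimate: the strong
overall error bound of Jentzen \& Welti~\cite[Theorem~6.5]{JW}.

The underlying problem is least squares regression. One observes independent
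copies of a pair $(X,Y)$ and looks for a parameter vector $\theta$ whose DNN
$\scrN_\theta$ is close to the function $\cE$ with $\cE(X)=\E[Y|X]$. To this end
an optimisation method, such as stochastic gradient descent (SGD), is run from
several random starting points, and an iterate with the least empirical risk is
kept. Accuracy is lost in three places (cf., e.g., \cite{BJK,BGJ,CS} and the
survey~\cite{JWYZ}): (i)~the target $\cE$ need not be a DNN of the chosen size
(the \emph{approximation error}), (ii)~the empirical risk differs from the true
risk (the \emph{generalisation error}), and (iii)~the iterates need not minimise
the empirical risk (the \emph{optimisation error}). The following special case
of the main result shows the form of the estimate.

\begin{theorem}\label{thm:intro}
Let $d,\bfd,\bfL,M,K,N\in\N$, $c\in[2,\infty)$,
$\bfl=(\bfl_0,\dots,\bfl_\bfL)\in\N^{\bfL+1}$, and $\bfN\subseteq\{0,\dots,N\}$
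satisfy $0\in\bfN$, $\bfl_0=d$, $\bfl_\bfL=1$, and
$\bfd\ge\sum_{i=1}^{\bfL}\bfl_i(\bfl_{i-1}+1)$. Put
$A=\min\{\bfl_1,\bfl_2,\bfl_3\}$ if $\bfL\ge4$ and $A=\bfL$ otherwise. For
$\theta\in\R^\bfd$ let $\scrN_\theta$ be the rectified DNN with layer dimensions
$\bfl$, parameters $\theta$, and output clipped to $[0,1]$
(cf.~\eqref{eq:net} below). On a probability space $(\Omega,\cF,\P)$ let
$(X_j,Y_j)$, $j\in\{1,\dots,M\}$, be i.i.d.\ with values in
$[0,1]^d\times[0,1]$, and put
$\cR(\theta)=\frac1M\sum_{j=1}^M\abs{\scrN_\theta(X_j)-Y_j}^2$. Let
$\cE\colon[0,1]^d\to[0,1]$ be $c$-Lipschitz for $\norm{\cdot}_1$ with
$\cE(X_1)=\E[Y_1|X_1]$ a.s. Let $\Theta_{k,n}$, $k,n\in\N_0$, be
$\R^\bfd$-valued random variables such that
$\Theta_{1,0},\dots,\Theta_{K,0}\colon\Omega\to[-c,c]^\bfd$ are independent and
uniformly distributed. Let $\bfk$ be a random index which minimises
$\cR(\Theta_{k,n})$ among all $(k,n)\in\{1,\dots,K\}\times\bfN$ with
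$\norm{\Theta_{k,n}}_\infty\le c$. Then
\begin{equation}\label{eq:intro}
\begin{split}
&\E\Bigl[\int_{[0,1]^d}\abs{\scrN_{\Theta_\bfk}(x)-\cE(x)}\,\P_{X_1}(\dd x)\Bigr]\\
&\le\frac{dc^3}{A^{1/d}}
+\frac{c^3\bfL(\norm{\bfl}_\infty+1)\ln(eM)}{M^{1/4}}
+\frac{\bfL(\norm{\bfl}_\infty+1)^\bfL c^{\bfL+1}}
{K^{[(2\bfL)^{-1}(\norm{\bfl}_\infty+1)^{-2}]}}.
\end{split}
\end{equation}
\end{theorem}

Here $\Theta_{k,n}$ is the $n$-th iterate of the $k$-th run, and the summands in
\eqref{eq:intro} bound the errors (i), (ii), and (iii) in this order. The
iterates with $n\ge1$ are arbitrary, so they may be produced by SGD. Since
$A\ge\min\{\bfL,\bfl_1,\dots,\bfl_{\bfL-1}\}$, Theorem~\ref{thm:intro} contains
\cite[Theorem~1.1]{JW}. The main result, Theorem~\ref{thm:main}, treats general
hypercubes and all moments of the squared $L^2$-error. It contains
\cite[Theorem~6.5]{JW} with all of its constants (cf.\ Remark~\ref{rem:JW}). As
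in~\cite{JW}, the bound gains nothing from the gradient steps, and its rates
deteriorate with the dimension.

The proof in~\cite{JW} passes through 28 auxiliary results. It also imports an
$L^p$-estimate for sums of independent random variables, as well as a DNN
approximation theorem and a Lipschitz estimate from Beck, Jentzen, \&
Kuckuck~\cite{BJK}, where the overall error is estimated by means of covering
numbers and Hoeffding's inequality. Jentzen \& Riekert~\cite{JR} reduce the
required depth from linear to logarithmic in $A$ by using a shallower network
for the maximum, and they take the optimisation estimate from~\cite{JW}. The
treatment in Jentzen, Kuckuck, \& von Wurstemberger~\cite[Chapter~15]{JKW}
follows~\cite{JW}. The proof below has five auxiliary results and uses no result
from these works. The savings come from three changes.
\begin{enumerate}[(i)]
\item The approximant in \cite{BJK,JR,JW} is a maximum of many cones, and a
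calculus of compositions and parallelisations is developed to turn it into a
DNN. We add up approximate indicators of level sets instead. The layers and the
weights can then be read off a single formula, \eqref{eq:formula}.
\item The generalisation estimate in~\cite{JW} combines the Kahane--Khintchine
inequality, covering numbers, and bounds for suprema of random fields. We
integrate one exponential moment over the parameter cube. The only geometric
input is the small ball estimate in Lemma~\ref{lem:ball}, which is needed for
the optimisation error anyway.
\item The optimisation estimate in~\cite{JW} rests on inequalities for the gamma
and the beta function. We observe that a suitable power of the error has an
exponential tail, so that integer moments suffice.
\end{enumerate}
The devices behind these changes have been used before. Slicing a function into
levels and approximating each slice by a clipped sum of bumps is the method of
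Baader, Mirman, \& Vechev~\cite{BMV}. Replacing a union bound by an integral is
the basic idea of PAC-Bayesian analysis (cf.\ McAllester~\cite{McA} and
Catoni~\cite{Cat}). The contribution of this article is to put them into a form
in which they give the whole theorem, with its explicit constants and its
restrictions on widths and weights.

Section~\ref{sec:basics} fixes the notation and proves the small ball estimate.
Sections~\ref{sec:app}, \ref{sec:gen}, and~\ref{sec:opt} each treat one of the
three errors and can be read in any order. Section~\ref{sec:overall} adds up the
estimates and proves Theorems~\ref{thm:main} and~\ref{thm:intro}.

\section{Basics on deep neural networks (DNNs)}\label{sec:basics}

The DNNs in this section are those of \cite[Definition~2.8]{BJK} and
\cite[Definition~2.8]{JW}, where $\scrN_\theta$ is written
$\scrN^{\theta,\bfl}_{u,v}$. Lemma~\ref{lem:ball} combines a volume computation
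with the usual layer-by-layer proof that a DNN is locally Lipschitz in its
parameters (cf.\ Berner, Grohs, \& Jentzen~\cite{BGJ} and
\cite[Corollary~2.37]{BJK}).

\subsection{Rectified DNNs and their risks}

We write $t_+=\max\{t,0\}$, componentwise for vectors. The symbols
$\norm{\cdot}_1$ and $\norm{\cdot}_\infty$ denote the usual vector norms, and
$\norm{V}_{L^p}=(\E[\abs{V}^p])^{1/p}$ for a random variable $V$.

\begin{setting}\label{set}
Let $d,\bfd,\bfL,M\in\N$ and $\bfl=(\bfl_0,\dots,\bfl_\bfL)\in\N^{\bfL+1}$
satisfy $\bfl_0=d$, $\bfl_\bfL=1$, and
$\bfd\ge\fd:=\sum_{i=1}^\bfL\bfl_i(\bfl_{i-1}+1)$. Let $a<b$, $u<v$, and
$c\ge\max\{1,\abs a,\abs b,2\abs u,2\abs v\}$ be real numbers. Put
\begin{equation}
Q=[a,b]^d,\qquad \norm f_Q=\sup\nolimits_{x\in Q}\abs{f(x)},\qquad
w=\norm{\bfl}_\infty+1,\qquad D=\bfL w^2.
\end{equation}
Read the first $\fd$ coordinates of $\theta\in\R^\bfd$ as the entries of
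$W_1,\beta_1,\dots,W_\bfL,\beta_\bfL$, where
$W_i\in\R^{\bfl_i\times\bfl_{i-1}}$ is filled row by row and
$\beta_i\in\R^{\bfl_i}$. For $x_0\in\R^d$ put $\scrN_\theta(x_0)=x_\bfL$, where
\begin{equation}\label{eq:net}
x_i=(W_ix_{i-1}+\beta_i)_+\quad(1\le i<\bfL),\qquad
x_\bfL=\max\{u,\min\{W_\bfL x_{\bfL-1}+\beta_\bfL,v\}\}.
\end{equation}
Let $(X_j,Y_j)$, $j\in\{1,\dots,M\}$, be i.i.d.\ random variables with values in
$Q\times[u,v]$ on a probability space $(\Omega,\cF,\P)$. For
$\theta,\vartheta\in\R^\bfd$ put
\begin{gather}
\cR(\theta)=\frac1M\sum_{j=1}^M\abs{\scrN_\theta(X_j)-Y_j}^2,\qquad
\bfR(\theta)=\E[\cR(\theta)],\\
Z_\vartheta(\theta)=[\bfR(\theta)-\bfR(\vartheta)]-[\cR(\theta)-\cR(\vartheta)].
\end{gather}
\end{setting}

In this setting $D\ge\max\{4,\fd\}$ and $v-u\le c$. For $y\in[u,v]$ the function
$t\mapsto(t-y)^2$ is $2(v-u)$-Lipschitz on $[u,v]$. Hence all
$\theta,\eta,\vartheta\in\R^\bfd$ satisfy
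\begin{equation}\label{eq:lip}
\begin{split}
\abs{\cR(\eta)-\cR(\theta)}&\le2(v-u)\norm{\scrN_\eta-\scrN_\theta}_Q,\\
\abs{Z_\vartheta(\eta)-Z_\vartheta(\theta)}&\le4(v-u)\norm{\scrN_\eta-\scrN_\theta}_Q.
\end{split}
\end{equation}
The map $(\theta,x)\mapsto\scrN_\theta(x)$ is continuous and $Q$ is compact, so
$\theta\mapsto\scrN_\theta$ is continuous for $\norm{\cdot}_Q$. In particular,
$\cR(\theta)$ and $Z_\vartheta(\theta)$ are jointly continuous functions of
$\theta$ and the sample. This gives the measurability needed below.

\subsection{A small ball estimate}

\begin{lemma}\label{lem:ball}
Assume Setting~\ref{set}, let $r\in[1,\infty)$, let $\mu_r$ be the uniform
distribution on $[-r,r]^\bfd$, and put $\Lambda_r=2c\bfL(wr)^\bfL$. Then for all
$\theta\in[-r,r]^\bfd$ and $\varepsilon\in(0,1]$ we have
\begin{equation}
\mu_r\bigl(\{\eta\colon\norm{\scrN_\eta-\scrN_\theta}_Q\le\Lambda_r\varepsilon\}\bigr)
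\ge\varepsilon^D.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
Let $U$ be the set of all $\eta\in[-r,r]^\bfd$ with
$\abs{\eta_j-\theta_j}\le2r\varepsilon$ for $j\le\fd$. The $j$-th condition holds
on the subinterval $(1-\varepsilon)\theta_j+\varepsilon[-r,r]$ of $[-r,r]$. Thus
$\mu_r(U)\ge\varepsilon^\fd\ge\varepsilon^D$.

Fix $\eta\in U$ and an input $x_0=y_0\in Q$, and let $x_i$ and $y_i$ be the
layers \eqref{eq:net} for $\theta$ and for $\eta$. Each neuron has at most $w-1$
weights and one bias, so $\norm{x_i}_\infty\le c(wr)^i$ for $0\le i<\bfL$ by
induction. Both activation functions are $1$-Lipschitz. Changing first the
parameters of layer $i$ and then its input therefore gives
\begin{equation}
\norm{x_i-y_i}_\infty\le
2r\varepsilon\cdot w\cdot c(wr)^{i-1}+wr\norm{x_{i-1}-y_{i-1}}_\infty
\qquad(1\le i\le\bfL).
\end{equation}
By induction, $\norm{x_i-y_i}_\infty\le2ci(wr)^i\varepsilon$. The case $i=\bfL$
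shows that $\norm{\scrN_\eta-\scrN_\theta}_Q\le\Lambda_r\varepsilon$ for all
$\eta\in U$.
\end{proof}

\section{Analysis of the approximation error}\label{sec:app}

Proposition~\ref{prop:app} gives the error bound of \cite[Proposition~3.5]{JW}
under a weaker condition on the architecture. Its proof starts from the fact
that a number $h\ge0$ is approximately $\delta$ times the number of levels
$0,\delta,2\delta,\dots$ lying below it. Each level is tested by a clipped sum of
bumps, as in Baader, Mirman, \& Vechev~\cite[Section~4]{BMV}. The bumps
in~\cite{BMV} are built from networks for the minimum. Ours are truncated
$\ell^1$-cones, which take two layers in every dimension.

\begin{proposition}\label{prop:app}
Assume Setting~\ref{set}, let $L\in[0,c]$, let $f\colon Q\to[u,v]$ satisfy
$\abs{f(x)-f(y)}\le L\norm{x-y}_1$ for all $x,y\in Q$, and let $A\in(0,\infty)$
satisfy
\begin{equation}\label{eq:arch}
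A\le6^d\qquad\text{or}\qquad
\bigl[\,\bfL\ge4,\quad\bfl_1\ge A,\quad\bfl_2\ge\tfrac Ad-1,\quad
\bfl_3\ge\tfrac Ad-3\,\bigr].
\end{equation}
Then there is $\vartheta\in[-c,c]^\bfd$ with
$\norm{\scrN_\vartheta-f}_Q\le3dL(b-a)A^{-1/d}$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:app}]
Put $\rho=3dL(b-a)A^{-1/d}$. Taking the value of $f$ at the centre of $Q$ as the
output bias, and all other parameters zero, gives an error of at most
$\min\{dL(b-a)/2,c\}$. We may thus assume that $\rho$ is less than this minimum.
Then $L>0$, $A>6^d$, and $\rho<c$. Put
\begin{equation}
n=\lceil A^{1/d}/3\rceil,\qquad\delta=\frac{dL(b-a)}{2n},\qquad
T=\max\nolimits_Qf,\qquad h=T-f.
\end{equation}
We have $0<2\delta\le\rho<c$ and $0\le h\le2n\delta$. Let $G$ be the set of
midpoints of the $n$ equal subintervals of $[a,b]$, so that for every $x\in Q$
there is $z\in G^d$ with $L\norm{x-z}_1\le\delta$. Define
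\begin{equation}\label{eq:formula}
g=\sum_{k=0}^{2n-3}g_k,\qquad
g_k(x)=\Bigl(\delta-\sum_{z\in G^d,\ h(z)\le k\delta}
\bigl(2\delta-L\norm{x-z}_1\bigr)_+\Bigr)_+\in[0,\delta].
\end{equation}

Given $x\in Q$, choose $j\in\{0,\dots,2n-1\}$ with
$j\delta\le h(x)\le(j+1)\delta$. If $k\le j-2$, then every $z$ in the sum
defining $g_k$ has $L\norm{x-z}_1\ge h(x)-h(z)\ge2\delta$, so $g_k(x)=\delta$.
If $k\ge j+2$, then a grid point $z$ with $L\norm{x-z}_1\le\delta$ has
$h(z)\le k\delta$ and contributes at least $\delta$ to that sum, so $g_k(x)=0$.
Hence $(j-1)\delta\le g(x)\le(j+2)\delta$, and therefore
\begin{equation}
\norm{(T-g)-f}_Q=\norm{h-g}_Q\le2\delta\le\rho.
\end{equation}
Clipping $T-g$ to $[u,v]$ does not increase this error.

It remains to read \eqref{eq:formula} as a DNN. The first layer consists of the
$2dn$ neurons $(\pm(x_i-t))_+$ with $1\le i\le d$ and $t\in G$. Each distance
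$\norm{x-z}_1$ is a sum of $2d$ of them. The second layer consists of the $n^d$
bumps $(2\delta-L\norm{x-z}_1)_+$, and the third of the $2n-2$ functions $g_k$.
One neuron in each further hidden layer holds $g=g_+$, and the output layer
clips $T-g$. All unused parameters are zero. Every parameter then has modulus
$0$, $1$, $L$, $\delta$, $2\delta$, $\abs T$, or $\abs t$ with $t\in G$, and
these numbers are at most $c$. Finally, $2n<\frac23A^{1/d}+2<A^{1/d}$ gives
$2dn^d\le(2n)^d<A$. So \eqref{eq:arch} yields $\bfl_1\ge2dn$, $\bfl_2\ge n^d$,
and $\bfl_3>2n-3$, and the neurons fit into the given layers.
\end{proof}

\section{Analysis of the generalisation error}\label{sec:gen}

Proposition~\ref{prop:gen} takes the place of \cite[Corollary~4.15]{JW}. If
$Z_\vartheta$ is large at one point of the parameter cube, then by
Lemma~\ref{lem:ball} it is large on a set whose volume is bounded below, and an
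exponential integral detects this. The argument is an instance of the
PAC-Bayesian method \cite{Cat,McA}; see van Erven~\cite{vE} for its reading as a
continuous union bound and Steffen \& Trabs~\cite{ST} for an application to
clipped DNNs. The bound for the exponential moment is that of
Hoeffding~\cite{Hoe}, and we include its proof.

\begin{proposition}\label{prop:gen}
Assume Setting~\ref{set}, let $B,p\in[1,\infty)$ and $\vartheta\in\R^\bfd$, and
let $\Xi\colon\Omega\to[-B,B]^\bfd$ be any random variable. Then
\begin{equation}
\norm{(Z_\vartheta(\Xi))_+}_{L^p}\le
\frac{6\max\{1,(v-u)^2\}\,D\max\{p,\ln(3MBc)\}}{\sqrt M}.
\end{equation}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:gen}]
Put $s=\max\{1,(v-u)^2\}$, $\ell=\ln(3MBc)$, $\lambda=D\sqrt M/(2s)$, and
\begin{equation}
I=e^{-D^2/2}\int e^{\lambda Z_\vartheta(\eta)}\,\mu_B(\dd\eta).
\end{equation}
All squared losses lie in $[0,s]$. For fixed $\eta$ we can thus write
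$\lambda Z_\vartheta(\eta)=t(\xi_1+\dots+\xi_M)$ with $t=D/\sqrt M$ and
independent centred random variables $\xi_j\in[-1,1]$. Convexity gives
$e^{t\xi_j}\le\cosh t+\xi_j\sinh t$, so that
$\E[e^{t\xi_j}]\le\cosh t\le e^{t^2/2}$. Independence and Tonelli's theorem now
yield $\E[I]\le1$. Since $(\ln I)_+\le pI^{1/p}$, it follows that
\begin{equation}\label{eq:logI}
\norm{(\ln I)_+}_{L^p}\le p.
\end{equation}

Next put $\varepsilon=e^{-D\ell}=(3MBc)^{-D}$. From
$\bfL w^\bfL\le(2w)^\bfL\le3^D$ and $cB^\bfL\le(Bc)^D$ we get
$\Lambda_B\varepsilon\le2/M$. Fix an outcome in $\Omega$ and a point
$\theta\in[-B,B]^\bfd$. By Lemma~\ref{lem:ball}, \eqref{eq:lip}, and $v-u\le s$,
the inequality $Z_\vartheta(\eta)\ge Z_\vartheta(\theta)-8s/M$ holds for all
$\eta$ in a set of $\mu_B$-measure at least $\varepsilon^D=e^{-D^2\ell}$.
Restricting the integral to this set gives
\begin{equation}
\ln I\ge-D^2/2-D^2\ell+\lambda\bigl(Z_\vartheta(\theta)-8s/M\bigr).
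\end{equation}
As $D\ge4$ and $\ell\ge1$, we conclude that
\begin{equation}
Z_\vartheta(\theta)\le\frac{8s}M+\frac{s}{\sqrt M}
\Bigl(D+2D\ell+\frac{2\ln I}D\Bigr)
\le\frac{sD}{\sqrt M}\bigl(5\ell+(\ln I)_+\bigr).
\end{equation}
This holds for every outcome and every $\theta\in[-B,B]^\bfd$, hence for
$\theta=\Xi$. The claim now follows from \eqref{eq:logI}.
\end{proof}

\section{Analysis of the optimisation error}\label{sec:opt}

We now use Lemma~\ref{lem:ball} a second time, to show that one of $K$ random
DNNs is close to a given one. The tail bound \eqref{eq:tail} is the standard one
for random search, and it also underlies \cite[Lemmas~3.22--3.23]{BJK} and
\cite[Proposition~5.6]{JW}. The simplification lies in the passage from the tail
to the moments.

\begin{proposition}\label{prop:opt}
Assume Setting~\ref{set}, let $K\in\N$, $p\in[1,\infty)$, and
$\vartheta\in[-c,c]^\bfd$, let $\Theta_1,\dots,\Theta_K$ be independent and
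uniformly distributed on $[-c,c]^\bfd$, and put
$\Delta=\min_{1\le k\le K}\norm{\scrN_{\Theta_k}-\scrN_\vartheta}_Q$. Then
\begin{equation}
\norm{\Delta}_{L^p}\le\frac{2\bfL w^\bfL c^{\bfL+1}p}{K^{1/D}}.
\end{equation}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
Put $S=K^{1/D}\Delta/\Lambda_c$. We have to show that $\norm S_{L^p}\le p$. For
$t\in(0,K]$, independence and Lemma~\ref{lem:ball} with
$\varepsilon=(t/K)^{1/D}$ give
\begin{equation}\label{eq:tail}
\P(S^D>t)\le(1-t/K)^K\le e^{-t}.
\end{equation}
The case $t=K$ shows that $\P(S^D>t)=0$ for $t\ge K$. With $m=\lfloor p\rfloor$
we obtain $\E[S^{Dm}]\le\int_0^\infty mt^{m-1}e^{-t}\,\dd t=m!\le m^m$. Since
$p\le2m\le Dm$, this implies $\norm S_{L^p}\le\norm S_{L^{Dm}}\le m^{1/D}\le p$.
\end{proof}

\section{Analysis of the overall error}\label{sec:overall}

The three estimates are joined by Lemma~\ref{lem:dec}, a one-sided form of the
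usual error decomposition (cf.\ Cucker \& Smale~\cite{CS},
\cite[Lemma~4.3]{BJK}, and \cite[Proposition~6.1]{JW}). The main result follows
in Subsection~\ref{sec:main}, and Subsection~\ref{sec:sgd} deduces
Theorem~\ref{thm:intro} from it.

\subsection{Overall error decomposition}

\begin{lemma}\label{lem:dec}
Assume Setting~\ref{set}, let $\cE\colon Q\to[u,v]$ be measurable with
$\cE(X_1)=\E[Y_1|X_1]$ a.s., and let $\theta,\eta,\vartheta\in\R^\bfd$. Then at
every outcome with $\cR(\theta)\le\cR(\eta)$ we have
\begin{equation}
\int_Q\abs{\scrN_\theta-\cE}^2\,\dd\P_{X_1}\le
\norm{\scrN_\vartheta-\cE}_Q^2+2(v-u)\norm{\scrN_\eta-\scrN_\vartheta}_Q
+Z_\vartheta(\theta).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
The residual $Y_1-\cE(X_1)$ is orthogonal to all bounded measurable functions of
$X_1$. Hence
$\bfR(\theta)=\int_Q\abs{\scrN_\theta-\cE}^2\,\dd\P_{X_1}+\E[\abs{Y_1-\cE(X_1)}^2]$.
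Subtracting the same identity for $\vartheta$ gives
\begin{equation}
\int_Q\abs{\scrN_\theta-\cE}^2\,\dd\P_{X_1}
=\int_Q\abs{\scrN_\vartheta-\cE}^2\,\dd\P_{X_1}
+[\cR(\theta)-\cR(\vartheta)]+Z_\vartheta(\theta).
\end{equation}
Now use $\cR(\theta)\le\cR(\eta)$ and \eqref{eq:lip}.
\end{proof}

\subsection{Full strong error analysis}\label{sec:main}

\begin{theorem}\label{thm:main}
Assume Setting~\ref{set}, let $K,N\in\N$, $L\in[0,c]$, and $B\in[c,\infty)$, let
$\bfN\subseteq\{0,\dots,N\}$ contain $0$, and let $A\in(0,\infty)$
satisfy~\eqref{eq:arch}. Let $\cE\colon Q\to[u,v]$ satisfy
$\cE(X_1)=\E[Y_1|X_1]$ a.s.\ and $\abs{\cE(x)-\cE(y)}\le L\norm{x-y}_1$ for all
$x,y\in Q$. Let $\Theta_{k,n}\colon\Omega\to\R^\bfd$, $k,n\in\N_0$, be random
variables such that $\Theta_{1,0},\dots,\Theta_{K,0}$ take all their values in
$[-B,B]^\bfd$, are independent, and are uniformly distributed on $[-c,c]^\bfd$.
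Let $\bfk\colon\Omega\to(\N_0)^2$ be a random variable which at every outcome
minimises $\cR(\Theta_{k,n})$ among all $(k,n)\in\{1,\dots,K\}\times\bfN$ with
$\norm{\Theta_{k,n}}_\infty\le B$. Then, with $w=\norm{\bfl}_\infty+1$, we have
for all $p\in(0,\infty)$
\begin{equation}\label{eq:main}
\begin{split}
&\Bigl(\E\Bigl[\Bigl(\int_Q\abs{\scrN_{\Theta_\bfk}(x)-\cE(x)}^2\,
\P_{X_1}(\dd x)\Bigr)^{p}\Bigr]\Bigr)^{1/p}\\
&\le\frac{9d^2L^2(b-a)^2}{A^{2/d}}
+\frac{4(v-u)\bfL w^\bfL c^{\bfL+1}\max\{1,p\}}{K^{1/(\bfL w^2)}}\\
&\quad+\frac{6\max\{1,(v-u)^2\}\bfL w^2\max\{p,\ln(3MBc)\}}{\sqrt M}\\
&\le\frac{36d^2c^4}{A^{2/d}}
+\frac{4\bfL w^\bfL c^{\bfL+2}\max\{1,p\}}{K^{1/(\bfL w^2)}}
+\frac{23B^3\bfL w^2\max\{p,\ln(eM)\}}{3\sqrt M}.
\end{split}
\end{equation}
The second inequality holds summand by summand.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The index $\bfk$ takes finitely many values, so $\Theta_\bfk$ is a random
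variable, and the integral in \eqref{eq:main} is a continuous function of it.
The left side of \eqref{eq:main} is non-decreasing in $p$, and both bounds are
constant for $p\in(0,1]$. We may therefore assume $p\ge1$.

Take $\vartheta$ from Proposition~\ref{prop:app} with $f=\cE$. Each pair $(k,0)$
with $1\le k\le K$ competes in the choice of $\bfk$, so
$\cR(\Theta_\bfk)\le\cR(\Theta_{k,0})$. Lemma~\ref{lem:dec} thus gives, at every
outcome,
\begin{equation}
\begin{split}
\int_Q\abs{\scrN_{\Theta_\bfk}-\cE}^2\,\dd\P_{X_1}
&\le\frac{9d^2L^2(b-a)^2}{A^{2/d}}
+2(v-u)\min_{1\le k\le K}\norm{\scrN_{\Theta_{k,0}}-\scrN_\vartheta}_Q\\
&\quad+(Z_\vartheta(\Theta_\bfk))_+.
\end{split}
\end{equation}
Minkowski's inequality, Proposition~\ref{prop:opt}, and
Proposition~\ref{prop:gen} with $\Xi=\Theta_\bfk$ prove the first inequality in
\eqref{eq:main}.

The second follows from $L(b-a)\le2c^2$, from $\max\{1,v-u\}\le c\le B$, and
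from
\begin{equation}\label{eq:log}
\ln(3MBc)\le2\ln(\sqrt3B)+\ln M\le\tfrac{2\sqrt3}eB+\ln M
\le\tfrac{23}{18}B\ln(eM),
\end{equation}
where we used $\ln y\le y/e$ and $2\sqrt3/e<1.275<23/18$.
\end{proof}

\begin{remark}\label{rem:JW}
Theorem~\ref{thm:main} contains \cite[Theorem~6.5]{JW}. There $L$ is a real
number with $L\le c$, and the Lipschitz condition forces $L\ge0$. For $A>6^d$
the architecture in \cite[Theorem~6.5]{JW} has to satisfy
\[
\bfL\ge\tfrac A{2d}+1,\qquad\bfl_1\ge A,\qquad
\bfl_i\ge\max\{\tfrac Ad-2i+3,2\}\quad(2\le i<\bfL).
\]
Since $6^d\ge6d$, the first condition gives $\bfL\ge4$, and the conditions on
$\bfl_1,\bfl_2,\bfl_3$ then give \eqref{eq:arch}. All other hypotheses of
Theorem~\ref{thm:main} are among those of \cite[Theorem~6.5]{JW}. The conclusion
there is \eqref{eq:main} with the last summand of each bound multiplied by
three.
\end{remark}

\subsection{Application to stochastic gradient descent}\label{sec:sgd}

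Theorem~\ref{thm:main} imposes no relation between consecutive iterates. It
therefore covers SGD with any learning rates, any mini-batches, and any choice
of generalised gradients for which the iterates are random variables. The same
is true of the next corollary, which corresponds to \cite[Corollary~6.9]{JW}.

\begin{corollary}\label{cor:sgd}
Assume the hypotheses of Theorem~\ref{thm:main} with $a=u=0$ and $b=v=1$. Then
\begin{equation}
\E\Bigl[\int_{[0,1]^d}\abs{\scrN_{\Theta_\bfk}-\cE}\,\dd\P_{X_1}\Bigr]
\le\frac{dc^3}{A^{1/d}}+\frac{B^3\bfL w\ln(eM)}{M^{1/4}}
+\frac{\bfL w^\bfL c^{\bfL+1}}{K^{1/(2\bfL w^2)}}.
\end{equation}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:sgd}]
Put $H=\bfL w^\bfL c^{\bfL+1}$. By Jensen's inequality, the first bound in
\eqref{eq:main} with $p=1$, \eqref{eq:log}, and the subadditivity of the square
root, the left side is at most
\begin{equation}
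\frac{3dL}{A^{1/d}}+\frac{w\,[\frac{23}3B\bfL\ln(eM)]^{1/2}}{M^{1/4}}
+\frac{2\sqrt H}{K^{1/(2\bfL w^2)}}.
\end{equation}
Since $B\ge c\ge2\abs v=2$, we have $3L\le c^3$, $\frac{23}3B\le B^6$, and
$2\sqrt H\le H$. Together with $\bfL\ln(eM)\ge1$ this proves the claim.
\end{proof}

Theorem~\ref{thm:intro} is the case $L=B=c$ of Corollary~\ref{cor:sgd}, because
the number $A$ defined there satisfies \eqref{eq:arch}.

\end{document}
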